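# H-Index Manipulation by Merging Articles: Quadratic Kernels and Conditionally Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An author can raise her H-index by merging articles in her profile. Van Bevern et al. showed that, if arbitrary articles may be merged, reaching H-index $h$ has a problem kernel with $O(h^4)$ articles. For their union measure, which models Google Scholar, and their fusion measure, we give a kernel with fewer than $5h^2$ articles and $10h^3$ citations. It yields running times $2^{O(h^2)}$ and $2^{O(h^2\log h)}$, up to polynomial factors. Under complexity assumptions, none of these powers of $h$ can be lowered. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no compression to $O(h^{3-\delta})$ bits. Under the Satisfiability Hypothesis of Stearns and Hunt, there is no $2^{O(h^{2-\delta})}$-time algorithm, even for approximation within some constant factor. We also classify the hereditary classes of compatibility graphs for these two measures. The problem is fixed-parameter tractable in $h$ on such a class exactly if finding a colorful clique is. This includes title-similarity graphs with bounded title length.

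## 1. Introduction

The H-index of an author is the largest $h$ such that $h$ of her articles have at least $h$ citations each [13]. De Keijzer and Apt [15] observed that it can be inflated by merging articles. Van Bevern, Komusiewicz, Niedermeier, Sorge, and Walsh [4] refined their model in two ways. They added two further rules for counting the citations of a merged article, and they introduced a compatibility graph of plausible merges.

The natural parameter is the target $h$, which is small compared with the size of a citation database. Two facts about it were established in [4]. The problem is W[1]-hard for general compatibility graphs, and it has a kernel with $O(h^4)$ articles for complete ones. This leaves open how much work optimal manipulation takes, whether the counting rule affects that work, and what happens between the two extremes. We address these questions as follows.

1. For complete compatibility graphs, we determine the power of $h$ in the best compression size and in the exponent of the best running time, for all three counting rules. The lower bounds use the assumptions stated in Section 1.3.
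2. For the union and fusion measures, we show that the running-time lower bound persists if a small constant relative error is allowed.
3. For the same two measures, we show that finding colorful cliques is the only obstacle to fixed-parameter tractability on a hereditary class of compatibility graphs.

**Related work.** Later papers study other indices [19, 24] and the undoing of merges [5]. We know of no earlier improvement of the kernel in [4].

With summed citations, manipulation is essentially bin covering. Our lower bounds for that measure are consequences of a reduction by Chen, Jansen, and Zhang [8] and are included for comparison.

A related graph problem is Pseudoachromatic Number, for which Chen et al. [7] gave a kernel with $O(k^2)$ vertices. Our lower bounds extend to it. Kowalik and Socała [16] proved a lower bound with a quadratic exponent for list edge coloring.

Our kernel uses a crown argument in the style of the expansion lemma [9]. Our main gadget combines the arithmetic-progression triples of Ruzsa and Szemerédi [20] with a convexity argument in the spirit of Behrend [3]. The tabular arrangement of instances in our composition follows Jansen and Pieterse [14].

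### 1.1. The models

We use the models of [4] in an equivalent wording. The *citation graph* $D=(V,A)$ is a simple loopless digraph, in which $(u,v)\in A$ means that $u$ cites $v$. The author owns the articles in $W\subseteq V$. Arcs with heads outside $W$ are irrelevant, and we assume that there are none. The *compatibility graph* $G$ has vertex set $W$.

Merging produces a partition of $W$ into cliques of $G$. Each article of $V\setminus W$ is regarded as a part of its own. A set of arcs with heads in a part $P$ *counts* for $P$

- under sumCite, always;
- under unionCite, if the tails are distinct;
- under fusionCite, if the tails lie in pairwise distinct parts, all different from $P$.

For each of these measures $\mu$, the value $\mu(P)$ is the largest size of a set that counts for $P$. According to [4], Google Scholar used unionCite.

> **H-Index Manipulation($\mu$)**
> **Input:** $D$, $W$, $G$, and an integer $h\ge 2$.
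> **Question:** Can $W$ be partitioned into cliques of $G$ so that at least $h$ parts $P$ satisfy $\mu(P)\ge h$?

An instance is *unrestricted* if $G$ is complete, in which case $G$ is not written down. We denote the input size by $n$.

### 1.2. Our results

Table 1 lists the bounds for unrestricted instances. Under the stated assumptions, counting each citing article only once squares the exponent of the running time and cubes the size of the best compression.

*Table 1. Unrestricted instances. Factors polynomial in $n$ are omitted from running times, and $\delta>0$ is arbitrary. SH is the Satisfiability Hypothesis.*

| | sumCite | unionCite | fusionCite |
|---|---|---|---|
| Running time | $2^{O(h)}$ | $2^{O(h^2)}$ | $2^{O(h^2\log h)}$ |
| Excluded under SH | $2^{O(h^{1-\delta})}$, from [8] | $2^{O(h^{2-\delta})}$ | $2^{O(h^{2-\delta})}$ |
| Compression (bits) | $O(h)$ | $O(h^3\log h)$ | $O(h^3\log h)$ |
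| Excluded unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ | $O(h^{1-\delta})$, from [8, 10] | $O(h^{3-\delta})$ | $O(h^{3-\delta})$ |

The upper bounds are proved in Section 2 and the lower bounds in Section 3.

Section 4 treats approximation. Under SH, a sufficiently small constant error does not lower the exponent 2 for unionCite or fusionCite. For unionCite, however, any constant error allows a reduction to $O(h^2)$ citations.

Section 5 treats hereditary classes of compatibility graphs under unionCite and fusionCite. If the class has bounded clique size, the exponent is $O(h\log h)$. Otherwise, SH excludes exponent $O(h^{2-\delta})$, and exponent $O(h^2\log h)$ is achievable whenever colorful cliques can be found in polynomial time.

### 1.3. Preliminaries

We write $[k]=\{1,\dots,k\}$ and refer to [9] for parameterized complexity. A *compression* is a polynomial-time reduction to an arbitrary language whose output size is bounded in terms of the parameter. A *kernel* is a compression to the same problem.

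The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [21] states that, for no $\delta>0$, 3-SAT with $m$ clauses is decidable in $2^{O(m^{1-\delta})}$ time. It is implied by the Exponential Time Hypothesis. We avoid that stronger assumption, since recent work announces subexponential algorithms that it would forbid (see, e.g., [12]). Our reductions themselves are unconditional.

A counting set of arcs still counts after parts are split, provided that its heads stay together. Hence an instance is a yes-instance if and only if it has a *solution*. A solution consists of disjoint cliques $P_1,\dots,P_h$ of $G$, each of which has a counting set of $h$ arcs when all other articles are left unmerged.

The measure sumCite is the special case of unionCite in which every arc has its own tail. If no arc has both ends in $W$, then unionCite and fusionCite coincide.

## 2. Shrinking a profile to quadratically many articles

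In this section, all instances are unrestricted. We first consider $\mu\in\{\mathrm{unionCite},\mathrm{fusionCite}\}$. The first rule is taken from [4].

**Reduction Rule 1.** If $h$ articles have indegree at least $h$, then accept. Otherwise, compute a maximal matching in $D$, and accept if it has at least $h^2$ arcs.

The rule is correct because the heads of $h^2$ matching arcs can be split into $h$ groups of size $h$ while the tails stay unmerged. If it does not accept, let $C$ be the set of matched articles and let $F=V\setminus C$. Then $|C|<2h^2$, and no arc has both ends in $F$.

An article of $F$ can be useful in two ways. It can carry a citation from $C$ into a merged article, or it can cite an article of $C$. Under fusionCite these roles compete, so we distribute them together.

For each $x\in C$, create two *requests* $x^{\rm out}$ and $x^{\rm in}$. Join $x^{\rm out}$ to the articles of $F$ that $x$ cites, and join $x^{\rm in}$ to the articles of $F$ that cite $x$. In this bipartite graph, an *assignment* is an edge set that meets each article at most once and each request at most $h$ times. The articles assigned to a request are its *partners*.

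**Reduction Rule 2.** If there is an assignment with $3h^2$ edges, then accept. Otherwise, compute a maximum assignment $M$ and delete all articles of $F$ that $M$ does not meet.

**Lemma 1.** *Reduction Rule 2 is correct.*

*Proof.* An assignment with $3h^2$ edges has at least $h^2$ edges at out-requests or at least $2h^2$ edges at in-requests.

In the first case, list $h^2$ partners of out-requests so that the partners of each request are consecutive. Deal them cyclically to $h$ parts. Each part is cited by $h$ distinct articles of $C$, and these are unmerged.

In the second case, give $x\in C$ the number of partners of $x^{\rm in}$ as its weight. Weights are at most $h$ and sum to at least $2h^2$. We can therefore greedily form $h$ disjoint groups of articles of positive weight, each of total weight between $h$ and $2h-1$. Each group is cited by $h$ distinct articles of $F$, and these are unmerged. Thus accepting is correct.

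Now consider the deletion. A solution of the reduced instance is a solution of the original one. For the converse, explore the bipartite graph from the deleted articles. Move from articles to requests along edges outside $M$, and from requests to articles along edges of $M$. Let $J$ be the set of articles reached, including the deleted ones, and let $X$ be the set of requests reached. Then:

(a) Every request in $X$ has exactly $h$ partners, since otherwise $M$ could be augmented. These partners lie in $J$.

(b) Every request adjacent to an article of $J$ lies in $X$. For an edge outside $M$ this holds by definition. An edge of $M$ is the edge through which its article was reached.

Let $P_1,\dots,P_h$ be a solution of the original instance. Number the partners of each request in $X$, and put
$$P_i'=(P_i\setminus J)\ \cup\ \{\text{the $i$-th partner of }x^{\rm out} : x^{\rm out}\in X\}.$$
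These sets are disjoint and contain no deleted article. They lie in $W$, because partners of out-requests are heads of arcs. We find a counting set of $h$ arcs for $P_i'$ in the reduced instance.

*Case 1: $P_i$ contains an article $x$ with $x^{\rm in}\in X$.* Then $x\in P_i'$. The $h$ partners of $x^{\rm in}$ cite $x$. They lie in $J$ and are not partners of out-requests, so they are now unmerged.

*Case 2: $P_i$ contains no such article.* Take a counting set of $h$ arcs for $P_i$, and let $(u,v)$ be one of them. If $u$ were in $J$, then $v\in C$ and $v^{\rm in}\in X$ by (b). Hence $u\notin J$. If $v\notin J$, keep the arc. If $v\in J$, then $u\in C$ and $u^{\rm out}\in X$ by (b). In that case, replace $v$ by the $i$-th partner of $u^{\rm out}$.

We obtain $h$ arcs into $P_i'$ with the same tails as before. An article outside $J$ lies in $P_j'$ exactly if it lies in $P_j$, so these arcs count for $P_i'$. ∎

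**Theorem 1.** *For unionCite and fusionCite, unrestricted H-Index Manipulation has a kernel with fewer than $5h^2$ articles and fewer than $10h^3$ citations. It is computable in $O(h^2n)$ time.*

*Proof.* Apply each rule once. Rule 2 needs at most $3h^2$ searches for augmenting paths. If neither rule accepts, then $|C|+|M|<5h^2$ articles remain. Fewer than $h$ of them have indegree at least $h$, and these receive fewer than $5h^3$ arcs in total. The other articles also receive fewer than $5h^3$ arcs. ∎

**Corollary 1.** *Unrestricted H-Index Manipulation is solvable in $2^{O(h^2)}+O(h^2n)$ time for unionCite, and in $2^{O(h^2\log h)}+O(h^2n)$ time for fusionCite.*

*Proof.* Compute the kernel. Under unionCite, the value of a part does not depend on the other parts, so dynamic programming over subsets applies [4, Theorem 1]. Under fusionCite, try all of the at most $(h+1)^{5h^2}$ choices of $P_1,\dots,P_h$. ∎

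For comparison, summed citations need much less.

**Proposition 1.** *Unrestricted H-Index Manipulation(sumCite) has a compression to $O(h)$ bits and is solvable in $2^{O(h)}+O(n)$ time.*

*Proof.* Cap all indegrees at $h$, and let $n_i$ be the number of articles of indegree $i\in[h]$. If $\sum_i in_i\ge2h^2$, then greedy grouping as in Lemma 1 gives a solution. Otherwise, the inequality of arithmetic and geometric means gives
$$\prod_{i=1}^h(1+n_i)=\frac1{h!}\prod_{i=1}^h(i+in_i)\le\frac{(3h)^h}{h!}\le(3e)^h .$$
So $(n_1,\dots,n_h)$ can be written with $O(h)$ bits, and the multiset of indegrees has $2^{O(h)}$ sub-multisets. Dynamic programming over these decides the instance. ∎

## 3. Encoding quadratically many variables in a profile

Our lower bounds start from formulas of the following shape. A CNF formula with at most $b^2$ variables is *$b$-blocked* if its clauses are distributed over $b$ *left* and $b$ *right* blocks such that

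- each block has at most $b$ clauses, which together involve at most $b$ variables, and
- no variable occurs in two blocks of the same side.

Blocks may be empty, and clauses may be long.

Each block will become one merged article. All blocks have to share $O(b)$ citing articles, so the difficulty is to keep an article from helping a block that it was not made for. Three citations per side suffice for this.

**Lemma 2.** *From a $b$-blocked formula, one can construct in polynomial time an unrestricted instance with $h=20b$ and no arc inside $W$. Under unionCite and fusionCite, it is a yes-instance if and only if the formula is satisfiable.*

*Proof.* Add unused variables until there are exactly $b^2$. For each side $\sigma\in\{L,R\}$, assign *addresses* $(i,s)\in[b]^2$ to the variables bijectively, so that a variable occurring in block $(\sigma,i)$ has first entry $i$.

The set $U=V\setminus W$ consists of $h=20b$ *citers*. For each side $\sigma$, these are $\alpha^\sigma_t,\beta^\sigma_t,\gamma^\sigma_t$ for $t\in[3b]$ and $\kappa^\sigma_j$ for $j\in[b]$. The *citers of address $(i,s)$* on side $\sigma$ are
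$$\alpha^\sigma_s,\qquad\beta^\sigma_{s+i},\qquad\gamma^\sigma_{s+2i}.$$
Block $(\sigma,i)$ *needs* the citers of the addresses $(i,1),\dots,(i,b)$ on its side. It also needs $\kappa_j^\sigma$ whenever it has a $j$-th clause.

The set $W$ consists of the following articles.

- Each block has an *anchor*, which is cited by all citers that the block does not need.
- There are $h-2b$ *padding* articles, which are cited by all citers.
- Each literal $\ell$ has a *literal article*. On both sides, it is cited by the citers of the address of its variable. It is also cited by $\kappa^L_j$ if $\ell$ occurs in the $j$-th clause of a left block, and by $\kappa^R_j$ if $\neg\ell$ occurs in the $j$-th clause of a right block.

Anchors and padding articles are called *big*. There are $h$ big articles and $2b^2$ literal articles. A part has $h$ citations exactly if every citer cites it.

Suppose that the formula has a satisfying assignment. For each variable, merge the article of its true literal with the anchor given by its left address. Merge the article of its false literal with the anchor given by its right address. Every anchor then receives all citers that its block needs. Together with the padding articles, this is a solution.

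Conversely, consider a solution. The citer $\gamma_1^L$ cites only big articles, so each of the $h$ parts contains exactly one big article. The part of block $(\sigma,i)$ must obtain $\alpha_1^\sigma,\dots,\alpha_b^\sigma$ from literal articles, each of which supplies just one of them. It therefore contains at least $b$ literal articles. There are $2b$ blocks and $2b^2$ literal articles, so it contains exactly $b$.

Let $(i_1,s_1),\dots,(i_b,s_b)$ be their addresses on side $\sigma$. These $b$ articles supply $b$ prescribed citers of each of the kinds $\alpha^\sigma,\beta^\sigma,\gamma^\sigma$. Hence the sequences $(s_r)_r$, $(s_r+i_r)_r$, and $(s_r+2i_r)_r$ are permutations of $(s)_{s\in[b]}$, $(s+i)_{s\in[b]}$, and $(s+2i)_{s\in[b]}$, respectively.

Comparing the sums of the first two sequences gives $\sum_r i_r=bi$. Comparing sums of squares, and using the identity
$$s^2-2(s+i)^2+(s+2i)^2=2i^2,$$
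gives $\sum_r i_r^2=bi^2$. Thus $\sum_r(i_r-i)^2=0$, and so $i_r=i$ for all $r$.

It follows that the part of block $(\sigma,i)$ contains exactly one literal article for each address $(i,s)$ on side $\sigma$, and no other literal article. Each variable therefore has one literal in the part of its left block and the opposite literal in the part of its right block. Make the former literal true.

Consider the $j$-th clause of a block $(\sigma,i)$. The citer $\kappa_j^\sigma$ cites a literal article in the part of this block. The variable of this article occurs in no other block of side $\sigma$, so it satisfies the clause. ∎

**Lemma 3.** *Fix $d\ge3$. Let $\psi$ be a CNF formula with $m$ clauses of length at most three, in which each variable occurs at most $d$ times. In polynomial time, one can construct a $b$-blocked formula $\psi'$ with $b=O(\sqrt m)$, in which each variable occurs in at most three clauses. If $\psi$ is satisfiable, then so is $\psi'$. If some assignment violates $v$ clauses of $\psi'$, then some assignment violates at most $dv$ clauses of $\psi$.*

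*Proof.* Replace each occurrence of a variable by a new copy. Each clause of $\psi$ becomes a left *constraint*. For each original variable, a cycle of implications through its copies forms a right constraint. Constraints on the same side share no variable. Let $q=\lceil\sqrt{3m}\rceil$, put at most $q$ constraints into each block, and take $b=dq$.

A satisfying assignment of $\psi$ carries over to the copies. In the other direction, give each original variable the value of its first copy. A violated clause of $\psi$ either has a violated left counterpart or contains a variable whose copies disagree. Each such variable accounts for a violated right clause and occurs at most $d$ times. ∎

**Theorem 2.** *For unionCite and fusionCite, 3-SAT with $m$ clauses reduces in polynomial time to unrestricted H-Index Manipulation with $h=O(\sqrt m)$. Hence, assuming SH, for no $\delta>0$ is there a $2^{O(h^{2-\delta})}n^{O(1)}$-time algorithm or a kernel with $O(h^{2-\delta})$ articles.*

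*Proof.* At the cost of a linear increase in size, each variable occurs at most three times [22]. Apply Lemmas 3 and 2. The stated algorithm would decide 3-SAT in $2^{O(m^{1-\delta/2})}$ time, where we may assume $\delta<1$. The stated kernel could be solved in $2^{O(h^{2-\delta}\log h)}$ time by trying all partitions. ∎

Long clauses let a blocked formula hold $b^3$ bits of information. We use this to show that the cubic number of citations in Theorem 1 is essentially necessary.

**Theorem 3.** *Let $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, unrestricted H-Index Manipulation has no compression to $O(h^{3-\delta})$ bits, for unionCite or for fusionCite.*

*Proof.* We use the following result [6, 10]. Suppose that any $t$ instances of 3-SAT of size at most $s$ can be combined in polynomial time into one instance that expresses their disjunction and has parameter $t^{1/3}s^{O(1)}$. Then a compression whose size is $O(h^{3-\delta})$ in the parameter $h$ implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

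By duplication and padding, we may assume that $t=q^3$ and that every formula has variables $x_1,\dots,x_N$ and exactly $N$ clauses. Index the formulas as $\varphi_{r,p,c}$ with $r,p,c\in[q]$.

Left block $r$ has its own variables $a_r$, $w_{r,p}$ for $p\in[q]$, $z_{r,c}$ for $c\in[q+1]$, and $y_{r,c,\ell}$ for $c\in[q]$ and each literal $\ell$ over $x_1,\dots,x_N$. Its clauses are:

1. $\neg a_r\vee\bigvee_p w_{r,p}$.
2. For $p\in[q]$ and $j\in[N]$: the disjunction of $\neg w_{r,p}$ and all $y_{r,c,\ell}$ such that $\ell$ occurs in the $j$-th clause of $\varphi_{r,p,c}$.
3. For $c\in[q]$ and $j\in[N]$: $\neg y_{r,c,x_j}\vee\neg y_{r,c,\neg x_j}$.
4. For $c\in[q]$ and each literal $\ell$: the implications $z_{r,c+1}\to z_{r,c}$, $y_{r,c,\ell}\to z_{r,c}$, and $y_{r,c,\ell}\to\neg z_{r,c+1}$.

One right block contains the single clause $\bigvee_r a_r$. The resulting formula is $b$-blocked for $b=10qN$.

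Suppose that $\varphi_{r,p,c}$ has a satisfying assignment. Set $a_r$, $w_{r,p}$, $z_{r,1},\dots,z_{r,c}$, and the variables $y_{r,c,\ell}$ of the true literals $\ell$ to true. Set all other variables to false. This satisfies every clause.

Conversely, a satisfying assignment makes some $a_r$ and some $w_{r,p}$ true. By the clauses of type 4, all true variables $y_{r,c,\ell}$ of block $r$ have the same $c$. By type 3, their literals are consistent. By type 2, these literals satisfy $\varphi_{r,p,c}$.

Lemma 2 now gives an instance with $h=O(t^{1/3}N)$, as required. ∎

Pseudoachromatic Number asks for a partition of the vertices of a graph into $k$ classes with an edge between every two classes. The same construction shows that, under SH, the quadratic vertex bound of [7] has the optimal exponent.

**Corollary 2.** *Let $\delta>0$. Assuming SH, Pseudoachromatic Number has no $2^{O(k^{2-\delta})}n^{O(1)}$-time algorithm and no kernel with $O(k^{2-\delta})$ vertices. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has no compression to $O(k^{3-\delta})$ bits.*

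*Proof.* Take the instance of Lemma 2 and forget the arc directions. Make $U$ a clique, make the set of big articles a clique, and let $k=2h$. A solution, together with the singletons of $U$, gives a partition as required.

Conversely, take such a partition. A class consisting only of literal articles would be adjacent to at most $h<k-1$ classes. So each class contains exactly one vertex that is a citer or a big article. Any edge between the class of a citer $u$ and the class of a big article is then a citation made by $u$. Hence the classes of the big articles form a solution. The claims follow as in Theorems 2 and 3. ∎

The remaining entries of Table 1 follow from known results.

**Proposition 2.** *Let $\delta>0$. Assuming SH, unrestricted H-Index Manipulation(sumCite) has no $2^{O(h^{1-\delta})}n^{O(1)}$-time algorithm. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has no compression to $O(h^{1-\delta})$ bits.*

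*Proof.* For each fixed $\eta>0$, Chen, Jansen, and Zhang [8, Section 2] reduce 3-SAT with $m$ clauses to the question whether jobs of integer length fit on $r=O(m)$ machines of capacity $K=O(m^{1+\eta})$. We may assume that the total length is at most $rK$. Add unit jobs until it equals $rK$.

Let $\lambda=\lceil r/K\rceil$ and $h=\lambda K$. Turn each job of length $p$ into an article with $\lambda p$ citations, and add $h-r$ articles with $h$ citations. There are exactly $h^2$ citations, so every part of a solution has exactly $h$. The two instances are therefore equivalent, and $h=O(m^{1+\eta})$.

Choosing $\eta$ small proves the first claim. For the second, note that $m=O(N^3)$ for formulas with $N$ variables. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, 3-SAT has no compression to $O(N^{3-\delta'})$ bits for any $\delta'>0$ [10]. ∎

## 4. Coming close to the target H-index

An author may be content with slightly less than $h$. We first show that, for a small enough error, this does not lower the exponent of the running time.

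**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that the following holds for unionCite and fusionCite. Assuming SH, for no $\delta>0$ can an algorithm running in $2^{O(h^{2-\delta})}n^{O(1)}$ time distinguish unrestricted instances that can reach H-index $h$ from those that cannot reach $(1-\varepsilon_0)h$.*

*Proof.* We use the quasi-linear PCP theorem [11] together with the bounded-occurrence reduction of [18]. They transform a 3-CNF formula $\varphi$ with $m$ clauses, in polynomial time, into one with $m(\log m)^{O(1)}$ clauses and boundedly many occurrences of each variable. Satisfiability is preserved. If $\varphi$ is unsatisfiable, then every assignment violates a constant fraction of the new clauses.

Lemma 3 then gives a $b$-blocked formula with $b\le\sqrt m(\log m)^{O(1)}$. If $\varphi$ is unsatisfiable, every assignment violates at least $\rho b^2$ of its clauses, where $\rho>0$ is an absolute constant.

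For a suitable $k=O(\log b)$, greedy selection finds in polynomial time words $f_1,\dots,f_{kb}\in\{0,1\}^k$ at pairwise Hamming distance at least $k/10$. Take $k$ disjoint copies of the blocked formula. Each side now has $kb$ blocks, and addresses range over $[kb]\times[b]$. We repeat the construction of Lemma 2 with the following citers.

- There are $4kb$ citers $(\sigma,s,t,e)$ with $s\in[b]$, $t\in[k]$, and $e\in\{0,1\}$. The citers of address $(i,s)$ on side $\sigma$ are $(\sigma,s,t,f_i(t))$ for $t\in[k]$.
- Each $\kappa^\sigma_j$ is replaced by $k$ *twins*.
- There are $kb$ further citers, which cite exactly the big articles.

Thus $h=7kb$, with $2kb$ anchors and $5kb$ padding articles. If $\varphi$ is satisfiable, a solution exists as before.

Now let $\varepsilon<1/7$. Suppose that at least $(1-\varepsilon)h$ parts each miss at most $\varepsilon h$ citers. Each of these parts contains a big article. Hence all but at most $2\varepsilon h$ big articles are the only big article of such a part. Call a block *good* if its anchor has this property.

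A *slot* is a triple $(\sigma,i,s)$ of a side and an address. There are $2kb^2$ slots, as many as there are literal articles. A literal article in the part of a good block $(\sigma,i)$ *occupies* the slot $(\sigma,i,s)$, where $s$ is the second entry of its address on side $\sigma$. A slot $(\sigma,i,s)$ is *clean* if it has exactly one occupant, and this occupant has address $(i,s)$ on side $\sigma$. We count the other slots.

- Blocks that are not good have at most $2\varepsilon hb=14\varepsilon kb^2$ slots, all unoccupied.
- In a good block, an unoccupied slot makes the part miss $k$ citers. A slot with a single occupant of the wrong address makes it miss at least $k/10$. Different slots involve different citers, so there are at most $70\varepsilon b$ such slots per block and $140\varepsilon kb^2$ in total.
- There are no more occupants than slots. So slots with several occupants are no more numerous than unoccupied slots.

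At most $308\varepsilon kb^2$ slots are therefore not clean. Call a variable *clean* if both of its slots are clean. Its two literal articles then occupy these slots. Make the literal in the left slot true, and set the other variables arbitrarily.

Consider a clause of a good block. If its twins cite a literal article of a clean variable in the part of that block, then the clause is satisfied. So every violated clause is of one of three kinds.

- It lies in a block that is not good. There are at most $14\varepsilon kb^2$ such clauses.
- Its $k$ twins miss the part of its good block. There are at most $7\varepsilon b$ such clauses per block and $14\varepsilon kb^2$ in total.
- Its twins cite, in the part of its good block, a literal article of a variable that is not clean. Each literal article lies in one part and is cited by at most three groups of twins. So there are at most $6\cdot308\,\varepsilon kb^2$ such clauses.

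Fewer than $2000\varepsilon kb^2$ clauses are violated in total. If $\varphi$ is unsatisfiable, at least $\rho kb^2$ must be violated. We can thus take $\varepsilon_0=\min\{\rho/2000,1/8\}$. Since $h\le\sqrt m(\log m)^{O(1)}$, the stated algorithm would refute SH. ∎

The cubic bound of Theorem 3, on the other hand, depends on exactness.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. Given an unrestricted instance for unionCite, one can in polynomial time delete all but $O(h^2\varepsilon^{-2}\log(2/\varepsilon))$ citations so that, if H-index $h$ was reachable, H-index at least $(1-\varepsilon)h$ remains reachable.*

*Proof.* Let $L=h+\lceil h\varepsilon^{-2}\ln\varepsilon^{-2}\rceil$. Delete arcs arbitrarily in three steps: cap the outdegrees at $L$, cap the indegrees at $h$, and cap the total number of arcs at $6hL$.

For the first step, take a solution and fix $h$ citers of each part. Independently move each article of $W$, with probability $\varepsilon^2$, into a uniformly random one of the $h$ parts. A fixed citer that lost no arc still cites its part with probability at least $1-\varepsilon^2$. One that lost arcs has $L$ arcs left, and misses the part with probability at most $(1-\varepsilon^2/h)^L\le\varepsilon^2$. By Markov's inequality, a part loses more than $\varepsilon h$ of its fixed citers with probability at most $\varepsilon$. Some outcome therefore has H-index at least $(1-\varepsilon)h$.

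The second step is harmless, since any part containing an affected article keeps $h$ citers.

If the third step deletes anything, then the remaining $6hL$ arcs admit a solution, which we build part by part. Suppose that the unused articles receive at least $2hL$ arcs and that the current part has fewer than $h$ citers. These citers send fewer than $hL$ arcs. So some unused article has more than half of its citers outside this set, and we add it. A finished part has fewer than $2h$ citers, so its articles receive fewer than $4h$ arcs. All $h$ parts thus use fewer than $4h^2\le4hL$ arcs, and the supposition holds throughout. ∎

## 5. Hereditary classes of compatibility graphs

A graph class is *hereditary* if it is closed under taking induced subgraphs. The complexity of manipulation on such a class is governed by the following problem, parameterized by $k$.

> **Colorful Clique**
> **Input:** A graph whose vertices are colored, not necessarily properly, with $k$ colors.
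> **Question:** Is there a clique containing all $k$ colors?

**Theorem 6.** *Let $\mathcal G$ be a hereditary class. Consider H-Index Manipulation for unionCite or fusionCite with $G\in\mathcal G$.*

1. *If cliques in $\mathcal G$ have size at most $\omega$, then the problem is solvable in $2^{O(\omega h\log h)}n^{O(\omega)}$ time.*
2. *If their size is unbounded then, assuming SH, the problem is not solvable in $2^{O(h^{2-\delta})}n^{O(1)}$ time for any $\delta>0$.*
3. *The problem is fixed-parameter tractable in $h$ if and only if Colorful Clique is fixed-parameter tractable on $\mathcal G$. If Colorful Clique is polynomial-time solvable on $\mathcal G$, then $2^{O(h^2\log h)}n^{O(1)}$ time suffices.*

*Proof.* In case 2, the class contains all complete graphs, so Theorem 2 applies.

The algorithms use color coding [1] to make the $h$ parts independent of one another. Let $q=4h^4$. One can compute in polynomial time a family of $h^{O(1)}\log n$ maps $\chi\colon V\to[q]$ such that every set of at most $2h^2$ articles is mapped injectively by one of them [17].

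Fix such a map $\chi$ and disjoint color sets $K_1,\dots,K_h\subseteq[q]$. Under unionCite, every color set is *free for $i$*. Under fusionCite, a color set $T$ is free for $i$ if $T\cap K_i=\emptyset$ and $|T\cap K_j|\le1$ for all $j$. A clique $Q$ is *suitable for $i$* if $\chi(Q)\subseteq K_i$ and the colors of the articles citing $Q$ include a set $T$ of $h$ colors that is free for $i$.

Suitable cliques $Q_1,\dots,Q_h$ always form a solution. They are disjoint because their colors are. For $Q_i$, choose one citing article of each color in $T$. These articles are distinct. Under fusionCite, none lies in $Q_i$ and no two lie in a common $Q_j$.

Conversely, take a solution with its counting sets, and shrink each $P_i$ to the heads of its $h$ arcs. Choose $\chi$ injective on the at most $2h^2$ endpoints of all these arcs, and put $K_i=\chi(P_i)$. Then $P_i$ is suitable for $i$, its articles have distinct colors, and $|K_i|=|P_i|\le h$.

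For claim 1, try all $\chi$ and all $2^{O(\omega h\log h)}$ choices of sets $K_i$ of size at most $\omega$. For each $i$, test all $n^{O(\omega)}$ cliques for suitability.

For the algorithm in claim 3, try all $\chi$ and all $2^{O(h^2\log h)}$ choices of sets $K_i$ of size at most $h$. For each $i$, try all free sets $T$ of size $h$ and all maps $g\colon T\to K_i$. Keep those articles $v\in W$ with $\chi(v)\in g(T)$ that are cited by an article of every color in $g^{-1}(\chi(v))$. Solve Colorful Clique on the subgraph that they induce, with the at most $h$ colors of $g(T)$. Any clique found is suitable for $i$. If there is a suitable clique with distinct colors, then some choice of $T$ and $g$ succeeds. This proves the "if" direction and the time bound.

For the "only if" direction, let $H\in\mathcal G$ be colored with $k\ge2$ colors. If $H$ has fewer than $k^2$ vertices, use brute force. Otherwise, choose $k+1$ disjoint sets $Z$ of $k-1$ vertices. For each $Z$, form an instance with $G=H$, $h=k$, and $k$ citing articles outside $W$. The $j$-th of them cites all vertices of color $j$ and all of $Z$.

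A colorful clique with $k$ vertices avoids some $Z$, and forms a solution together with the singletons of that $Z$. Conversely, some part of any solution avoids $Z$, and this part is a clique containing all colors. ∎

The experiments in [4] use *title-similarity graphs*. Each article $u$ has a set $T(u)$ of title words. For a threshold $\tau\in[0,1]$, articles $u$ and $v$ are compatible if $|T(u)\cap T(v)|\ge\tau\,|T(u)\cup T(v)|$. The next result covers every threshold and does not need small connected components.

**Corollary 3.** *Fix $w$. For each of the three measures, H-Index Manipulation on title-similarity graphs with at most $w$ words per title is solvable in $2^{O(h^2\log h)}n^{O(1)}$ time. The degree of the polynomial depends on $w$.*

*Proof.* Suppose that the complement of $G$ has an induced matching $u_1v_1,\dots,u_pv_p$. If $p$ is large in terms of $w$, then the sunflower lemma [9] gives many indices whose sets $T(u_i)\cup T(v_i)$ pairwise intersect in the same set $Z$. Two of these indices $i\ne j$ satisfy $T(v_i)\cap Z=T(v_j)\cap Z$ and $|T(v_i)|=|T(v_j)|$. Then
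$$T(u_i)\cap T(v_j)\subseteq T(u_i)\cap T(v_i).$$
Since $u_i$ is compatible with $v_j$, it is also compatible with $v_i$, a contradiction.

So induced matchings in the complement have at most $p_0=p_0(w)$ edges. Such a graph has $n^{O(p_0)}$ maximal cliques [2], and they can be listed in polynomial time per clique [23]. Colorful Clique is therefore polynomial-time solvable, and Theorem 6 applies. The measure sumCite is covered as a special case of unionCite. ∎

## 6. Outlook

Under the stated assumptions, the powers of $h$ in Table 1 are final, but logarithmic gaps remain. The most interesting question is whether fusionCite admits a $2^{O(h^2)}$-time algorithm, as unionCite does.

In our hard instances, some bibliographies contain $\Omega(h)$ articles of the manipulating author. Real bibliographies usually contain far fewer, and if each contains only one, then unionCite equals sumCite. It would be useful to know how the exponent grows from $h$ to $h^2$ between these extremes.

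Our results are worst-case bounds, and we have not run experiments. The kernel of Theorem 1 needs only one matching and one flow computation, so it is a natural candidate for tests on real profiles.
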